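# What Adaptivity Buys in Active Classifier Selection: A Square in Labels and a Sharp Threshold in Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for choosing among classifiers usually request labels one at a time. We determine how much this adaptivity can save, in the worst case over labelings, for arbitrary finite families of classifiers on a known corpus. Suppose that labels are independent draws, and that an adaptive algorithm needs at most $S$ of them to approximately maximize recall under a precision threshold $\tau$ with slack $\gamma$. Then one batch of $O(S^2/(\tau-\gamma))$ labels estimates the precision of *every* classifier within $\gamma/(\tau(1-\tau))$, however large the family is. A batch of this size also solves the selection problem with slack $\gamma^*=\gamma+\gamma/(1-\tau+\gamma)$ and a bounded loss of recall, provided $\gamma^*<\tau$. The square is necessary. If the recall slack is at least $\gamma/\tau$, any precision slack below $\gamma^*$ can require a batch of $2^{\Omega(S)}$ labels.

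For expected excess classification error, $r$ batches and $O(S^2)$ labels match any adaptive guarantee within any fixed factor above $2+1/r$. For every fixed $r$, both this factor and the exponent 2 are optimal. Our bounds count labels and not running time.

**Keywords:** label complexity; adaptivity; precision constraints; agnostic active learning

## 1. INTRODUCTION

Before deploying a spam filter or a query classifier, a team must choose one model from many by paying annotators. The candidates can be very numerous, since every combination of rules and thresholds is a classifier. Annotation is most convenient to order in a few large batches, but active selection algorithms want each label before requesting the next.

Bennett, Chickering, Meek and Zhu [3] formalized this task as maximizing *reach*, the number of true positives, under a precision constraint. Their algorithm shares each label among all classifiers that predict the item positive, and it adaptively drops weak candidates. Their bounds grow linearly with the number of classifiers and do not separate these two sources of savings. We ask what adaptivity contributes once labels are shared as well as possible.

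In general, an adaptive algorithm with $S$ binary queries can be simulated by one batch of $2^S$ queries. For classifier selection with independent label draws, we show that the worst-case cost falls from exponential to quadratic at a specific error tolerance.

* **Selecting one classifier is nearly as hard as evaluating all of them.** For fixed precision parameters, a selector with budget $S$ yields one batch of $O(S^2)$ labels that evaluates the whole family at a coarser tolerance (Theorem 2). The square is optimal (Theorem 4).
* **One-batch selection has a critical slack.** If $\gamma^*<\tau$, then slack $\gamma^*$ costs $O(S^2)$ labels and a bounded loss of reach (Theorem 1). When the reach slack is at least $\gamma/\tau$, any smaller precision slack can cost $2^{\Omega(S)}$ (Theorem 5).
* **For expected excess error, the critical factor with $r$ batches is $2+1/r$.** Above it, $O(S^2)$ labels suffice (Theorem 3), and nearly that many can be necessary (Theorem 6). Below it, $2^{\Omega(S)}$ can be necessary (Theorem 5).

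The upper bounds assume nothing about the size or VC dimension of the family. The precision results extend to the fixed labels of [3] when the predicted positive sets are large compared with the budget (Proposition 1). All our lower bounds hold for fixed labels.

## 2. PROBLEM SETTING

The corpus is a finite set $X$. We identify a classifier with its predicted positive set, and are given a family $\mathcal P$ of $m$ nonempty sets. A *labeling* is an unknown $\mu\in[0,1]^X$. Each request for $x$ returns an independent Bernoulli label with mean $\mu(x)$, as in [10, 11]. A labeling is *fixed* if $\mu\in\{0,1\}^X$.

The reach and precision of $P$ are
$$R_\mu(P)=\sum_{x\in P}\mu(x),\qquad \mathrm{prec}_\mu(P)=R_\mu(P)/|P|.$$
The trivial answer $\emptyset$ has precision 1 and reach 0. Fix $0<\gamma<\tau<1$ and $0\le\epsilon<1$. A classifier is *good* if its precision is at least $\tau$. Let $R^*$ be the largest reach of a good classifier, or 0 if there is none. Following [3], an answer $P$ is *$(\gamma,\epsilon)$-valid* if
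$$\mathrm{prec}_\mu(P)\ge\tau-\gamma\quad\text{and}\quad R_\mu(P)\ge(1-\epsilon)R^*.$$
A *$(\gamma,\epsilon)$-selector* returns a valid answer with probability at least $0.9$ on every labeling. Throughout, we write
$$b=\tau-\gamma,\qquad \rho=\gamma/(1-b),\qquad \gamma^*=\gamma+\rho.$$

For classification error, put $\theta=2\mu-1$. The error of $P$ is a constant minus $\langle 1_P/|X|,\theta\rangle$. More generally, for a finite set $V\subset\mathbb R^X$, the *regret* of $v\in V$ is $\max_{v'\in V}\langle v'-v,\theta\rangle$. An *$\alpha$-learner* returns an element of $V$ with expected regret at most $\alpha$ on every labeling. A learner for $\mathcal P$ means a learner for $V=\{1_P/|X|:P\in\mathcal P\}$.

An algorithm has *budget* $S\ge1$ if it never requests more than $S$ labels. It is an *$r$-batch* algorithm if its requests form $r$ groups, each chosen before any label in that group is seen.

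## 3. PROBLEM APPROACH

We use an adaptive algorithm $\mathcal A$ with budget $S$ only by simulating it on artificial labels. Simulation on coin flips tells us which classifiers to consider. Simulation on a constant labeling tells us where to sample. Each step contributes one factor of $S$.

Let $\nu_\mu$ be the law of the output of $\mathcal A$ under $\mu$, and let $q_\mu(x)$ be its expected number of requests for $x$. A scalar subscript denotes a constant labeling. Put $\pi=\nu_{1/2}$. For a positive vector $q$, write $q(B)=\sum_{x\in B}q(x)$ and $\|v\|_{1/q}^2=\sum_x v(x)^2/q(x)$.

**LEMMA 1 (COIN FLIPS).** *For every $\mu$, we have $\nu_\mu\le2^S\pi$.*

*Proof.* Fix the internal randomness of $\mathcal A$. Fair coins reach each leaf of its decision tree with probability at least $2^{-S}$. Now average over the internal randomness. □

**LEMMA 2 (UNDETECTED CHANGES).** *Let $c\in(0,1)$ and $\chi\in(0,1]$. If*
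$$\sum_x q_c(x)\frac{(\mu(x)-c)^2}{c(1-c)}\le\chi,$$
*then $\nu_c$ and $\nu_\mu$ are within $2\chi^{1/3}$ in total variation.*

*Proof.* Charge $d(x)=(\mu(x)-c)^2/(c(1-c))$ for each request for $x$. Abort just before the total charge would exceed $\chi^{2/3}$. Under $c$, this happens with probability at most $\chi^{1/3}$ by Markov's inequality.

Let $Z$ be the likelihood ratio of $\mu$ to $c$ for the truncated transcript. Under $c$, the process $Z^2/\prod_t(1+d(x_t))$ is a martingale. Hence $\mathbb EZ^2\le\exp(\chi^{2/3})\le1+2\chi^{2/3}$. The truncated transcripts are therefore within $\frac12\mathbb E|Z-1|\le\chi^{1/3}$ in total variation. It follows that $\nu_c(E)\le\nu_\mu(E)+2\chi^{1/3}$ for every set $E$ of outputs. □

**LEMMA 3 (SHARED LABELS).** *Let $q>0$, $\lambda>0$ and $\xi\in(0,1)$. Label $O((1+q(X)/\lambda^2)\ln(2/\xi))$ independent draws from $q/q(X)$. For each fixed $v$, this batch estimates $\langle v,\mu\rangle$ within $\lambda\|v\|_{1/q}$ with probability at least $1-\xi$. The same holds for $\langle v,\theta\rangle$.*

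*Proof.* For a draw $x$ with label $Y$, the variable $q(X)v(x)Y/q(x)$ is unbiased and has second moment at most $q(X)\|v\|_{1/q}^2$. By Chebyshev's inequality, an average of $\lceil4q(X)/\lambda^2\rceil$ copies is accurate with probability at least $3/4$. Take the median of $O(\ln(2/\xi))$ such averages. For $\theta$, replace $Y$ by $2Y-1$. □

## 4. ALGORITHMS

### 4.1 Precision Constraints

Let $\mathcal A$ be a $(\gamma,\epsilon)$-selector with budget $S$, and put $q=q_b+1/|X|$.

**LEMMA 4 (ONE DESIGN FOR ALL CLASSIFIERS).** *One batch of $O(b^{-1}S\ln(2/\xi))$ draws from $q/q(X)$ gives estimates $\hat p(P)$ such that, for each $P\in\mathcal P$,*
$$\Pr\big(|\hat p(P)-\mathrm{prec}_\mu(P)|>\rho/2\big)\le\xi.$$

*Proof.* Put $u=1_P/|P|$ and $\kappa=b/27$. We first show that
$$\Delta\in[0,1]^X\ \text{ and }\ \sum_x q(x)\Delta(x)^2\le\kappa\quad\Longrightarrow\quad\langle u,\Delta\rangle<\rho.\tag{1}$$
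On a constant labeling below $b$, only $\emptyset$ is valid. By continuity, $\nu_b(\emptyset)\ge0.9$. If $\langle u,\Delta\rangle\ge\rho$, then $P$ is good under $\mu'=b+(1-b)\Delta$, so $\nu_{\mu'}(\emptyset)\le0.1$. But Lemma 2 with $\chi=1/27$ puts these laws within $2/3$. This proves (1).

Since $\rho<1$, applying (1) to $1_P$ gives $q(P)>\kappa$. By continuity, there is a $t>0$ for which $\Delta=\min\{1,u/(tq)\}$ satisfies $\sum q\Delta^2=\kappa$. Split $u$ into $u'=tq\Delta$ and $u''=u-u'\ge0$. Then
$$\|u'\|_{1/q}=t\sqrt\kappa,\qquad \|u''\|_1=\langle u,\Delta\rangle-t\kappa\le\rho-t\kappa.$$
Estimate $\langle u',\mu\rangle$ within $t\kappa/2$ using Lemma 3 with $\lambda=\sqrt\kappa/2$. Estimate $\langle u'',\mu\rangle$ by $\|u''\|_1/2$. The total error is at most $\rho/2$. □

> **Algorithm 1: One-batch selection**
>
> **Data:** a selector $\mathcal A$ with budget $S$, and $\delta\in(0,1/2]$.
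> **Result:** a classifier or $\emptyset$.
>
> 1. Put $M=\lceil2^{S+1}\ln(2/\delta)\rceil$. List all of $\mathcal P$ if $m\le M$. Otherwise list the nonempty sets among $M$ independent draws from $\pi$.
> 2. Request the batch of Lemma 4 with $\xi=\delta/(2\min\{m,M\})$.
> 3. Among listed $P$ with $\hat p(P)\ge b-\rho/2$, return one maximizing $(\hat p(P)-\rho/2)|P|$. If there is none, return $\emptyset$.

**THEOREM 1 (ONE-BATCH SELECTION).** *Suppose that $\gamma^*<\tau$ and that $\mathcal P$ has a $(\gamma,\epsilon)$-selector with budget $S$. Algorithm 1 requests*
$$O\big(b^{-1}S(\min\{S,\ln m\}+\ln(1/\delta))\big)$$
*labels. With probability at least $1-\delta$, its answer is $(\gamma^*,\epsilon')$-valid, where $1-\epsilon'=(1-\epsilon)(1-\rho/b)$.*

*Proof.* The label count follows from Lemma 4. With probability at least $1-\delta/2$, all listed estimates are within $\rho/2$. The answer then has precision at least $b-\rho=\tau-\gamma^*$, which suffices if $R^*=0$.

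If $R^*>0$, all valid answers are nonempty. By Lemma 1, they have $\pi$-measure at least $0.9\cdot2^{-S}$. So the list contains a $(\gamma,\epsilon)$-valid set $P^\circ$ with probability at least $1-\delta/2$. This set passes the test in step 3. The answer therefore has reach at least
$$(\mathrm{prec}_\mu(P^\circ)-\rho)|P^\circ|\ge(1-\rho/b)(1-\epsilon)R^*.\qquad\square$$

Evaluating the whole family needs another idea, because $\mathcal A$ may never output most of its members. We apply the selector to the difference between two explanations of the data.

**THEOREM 2 (FROM SELECTION TO EVALUATION).** *Suppose that $\mathcal P$ has a $(\gamma,\epsilon)$-selector with budget $S$ for some $\epsilon<1$. For $\delta\in(0,1/2]$, one batch of $O(b^{-1}S(S+\ln(1/\delta)))$ labels estimates all precisions simultaneously within $\gamma/(\tau(1-\tau))$, with probability at least $1-\delta$.*

*Proof.* Apply Lemma 4 with $\xi=\delta2^{-S}/4$. Call a labeling $\mu'$ *plausible* if
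$$\pi\{P\in\mathcal P:|\hat p(P)-\mathrm{prec}_{\mu'}(P)|>\rho/2\}\le2^{-S}/4.$$
By Markov's inequality, the true labeling is plausible with probability at least $1-\delta$.

Let $d$ be the difference of two plausible labelings, and let $d_P$ be its average on $P$. The sets with $d_P>\rho$ have $\pi$-measure at most $2^{-S}/2$. Suppose that $D=\max_Pd_P$ is positive, and put $c=\min\{1-\tau,\tau/2\}$. Since $-2\le d-D\le1$, the vector $\tau+c(d-D)$ is a labeling.

Under this labeling, the largest precision in $\mathcal P$ is exactly $\tau$. Every valid answer is therefore nonempty and satisfies $d_P\ge D-\gamma/c$. Valid answers have $\pi$-measure at least $0.9\cdot2^{-S}$, so one of them also satisfies $d_P\le\rho$. Hence $D\le\rho+\gamma/c$.

For each $P$, report the midpoint of the range of its precision over plausible labelings. If the truth is plausible, every error is at most
$$\frac{\rho+\gamma/c}{2}\le\frac\gamma{1-\tau}+\frac\gamma\tau=\frac{\gamma}{\tau(1-\tau)}.\qquad\square$$

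Both theorems assume that $\mathcal A$ works on every labeling. For large predicted positive sets, correctness on fixed labelings is enough.

**PROPOSITION 1 (FIXED LABELS).** *Suppose that an algorithm with budget $S$ is $(\gamma,\epsilon)$-valid with probability $0.95$ on every fixed labeling. Let $0<\eta<b(1-\epsilon)/4$, and suppose that every $P\in\mathcal P$ has*
$$|P|\ge\max\{S/\eta,\ 10/(\eta(1-\tau))^2\}.$$
*Then $\mathcal P$ has a $(\gamma+3\eta,\ \epsilon+4\eta/b)$-selector with budget $S$.*

*Proof.* On the first request for an item, obtain a label, change a 0 to a 1 with probability $\eta$, and store the result. The algorithm then sees a random fixed labeling $y$ with independent entries of mean $\mu+\eta(1-\mu)$.

If $R^*>0$, apply Chebyshev's inequality to the optimal classifier. With probability at least $39/40$, it is good under $y$ and has reach at least $(1-\eta/b)R^*$.

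Given the transcript, unread entries retain their independent laws, and at most an $\eta$ fraction of any classifier has been read. So with probability at least $39/40$, the output $P$ satisfies $\mathrm{prec}_y(P)\le\mathrm{prec}_\mu(P)+3\eta$.

Suppose that both events hold and that $P$ is valid under $y$. Under $\mu$, it then has precision at least $b-3\eta$ and reach at least $(1-3\eta/b)(1-\epsilon)(1-\eta/b)R^*$. □

### 4.2 Classification Error

Now let $\mathcal A$ be an $\alpha$-learner, with $\alpha>0$. In this subsection we index labelings by $\theta\in[-1,1]^X$, so $\theta=0$ means fair coins. Let $\bar v(\theta)$ be the mean output of $\mathcal A$. Translating $V$ does not change regret, so we assume $\bar v(0)=0$.

Let $\mathcal N$ be the set of distributions $\nu$ on $V$ with $\nu\le2^S\pi$. It contains every output law of $\mathcal A$. For $\eta\in(0,1/8]$, put
$$\kappa=\eta^3,\qquad T=2\alpha/\kappa,\qquad K=2\alpha\sqrt{(S+1)/\kappa}.$$
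Algorithm 2 maintains a convex set of labelings. After each batch, it asks where $\mathcal A$ would look under the most pessimistic of them.

> **Algorithm 2: Learning in $r$ batches**
>
> **Data:** $\mathcal A$, $\alpha$, $r$ and $\eta$.
> **Result:** an element of $V$.
>
> Put $Q_1=q_0+1/|X|$ and $C_0=[-1,1]^X$. For $t=1,\dots,r$:
>
> 1. For each $v$, let $B_t(v)=\{x:|v(x)|>TQ_t(x)\}$. Let $v^{(t)}$ be $v$ with these coordinates set to zero.
> 2. Request a batch from $Q_t/Q_t(X)$. Use Lemma 3 to estimate each $\langle v^{(t)},\theta\rangle$, and clip the estimate $g_t(v)$ to $[-K,K]$.
> 3. Let $C_t$ contain those $\theta'\in C_{t-1}$ with $\mathbb E_{v\sim\nu}|\langle v^{(t)},\theta'\rangle-g_t(v)|\le\eta\alpha$ for all $\nu\in\mathcal N$. If it is empty, return any element of $V$.
> 4. Let $\theta_t$ attain $\Lambda_t=\min_{\theta'\in C_t}\max_{\nu\in\mathcal N}\mathbb E_\nu\langle v,\theta'\rangle$.
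> 5. Put $Q_{t+1}=Q_t+q_{\theta_t}+|\bar v(\theta_t)|/\alpha$.
>
> Return a draw from a $\nu\in\mathcal N$ maximizing $\min_{\theta'\in C_r}\mathbb E_\nu\langle v,\theta'\rangle$.

**THEOREM 3 (LEARNING IN $r$ BATCHES).** *Suppose that a finite set $V$ has an $\alpha$-learner with budget $S$. With the batch sizes specified below, Algorithm 2 is a $(2+1/r+20\eta)\alpha$-learner with budget $(r/\eta)^{O(1)}S^2$.*

*Proof. The ignored coordinates have small mass.* Put $\alpha_1=\alpha/(1-4\eta)\le(1+8\eta)\alpha\le2\alpha$. We claim that
$$\|\Delta\|_\infty\le1\ \text{ and }\ \sum Q_1\Delta^2\le\kappa\quad\Longrightarrow\quad|\langle v,\Delta\rangle|\le\alpha_1\ \text{ for all }v\in V.\tag{2}$$
Let $M=\max_v|\langle v,\Delta\rangle|$. After negating $\Delta$ if necessary, the maximum is attained with a positive sign. By Lemma 2, the output laws under $\Delta$ and $0$ are within $2\eta$. Thus $M\le\alpha+\langle\bar v(\Delta),\Delta\rangle\le\alpha+4\eta M$, which proves (2).

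Taking $\Delta=\sqrt{\kappa/(S+1)}\,\mathrm{sign}(v)$ gives $\|v\|_1\le K$.

Next let $\Delta$ be $v/(TQ_1)$ clipped to $[-1,1]$, and put $A=\sum Q_1\Delta^2$. Then $\langle v,\Delta\rangle\ge TA$. If $A>\kappa$, applying (2) to $\sqrt{\kappa/A}\,\Delta$ would give $\alpha_1\ge T\sqrt{\kappa A}>2\alpha$. So $Q_1(B_1(v))\le A\le\kappa$. Applying (2) to $\mathrm{sign}(v)1_{B_1(v)}$, and using $B_t(v)\subseteq B_1(v)$, we obtain
$$\|v1_{B_1(v)}\|_1\le\alpha_1,\qquad Q_t(B_t(v))\le\alpha_1/T\le\kappa.\tag{3}$$
Summing separately outside and inside $B_1(v)$ gives
$$\|v^{(t)}\|_{1/Q_t}^2\le T^2A+T\alpha_1\le8\alpha^2/\kappa.$$

*The truth is retained.* Use Lemma 3 with $\lambda^2=\eta^2\kappa/32$ and $\xi=2^{-S}(\eta\alpha/K)^2/(8r)$. Since $Q_t(X)\le r(S+1+K/\alpha)$, the budget is as claimed.

Given the earlier batches, each estimate errs by more than $\eta\alpha/2$ with probability at most $\xi$. Let $F$ be the set of $v$ for which this happens. The mean error under any $\nu\in\mathcal N$ is at most $\eta\alpha/2+2K2^S\pi(F)$. Markov's inequality and a union bound over batches give
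$$\Pr(\theta\notin C_r)\le\eta\alpha/(2K).$$
Regret never exceeds $2K$, so this event contributes at most $\eta\alpha$. Assume from now on that $\theta\in C_r$.

*Each batch gives a bound on the regret.* By the minimax theorem, the output has expected value at least $\Lambda_r$. Also $\Lambda_t\le\Lambda_r$ for every $t$. Put
$$G=\langle\bar v(\theta),\theta\rangle,\qquad\beta_t=\mathbb E_{v\sim\nu_\theta}\|v1_{B_t(v)}\|_1.$$
Both $\theta$ and $\theta_t$ lie in $C_t$, so
$$\mathbb E_{v\sim\nu_\theta}\langle v^{(t)},\theta-\theta_t\rangle\le2\eta\alpha.\tag{4}$$
Since $\langle\bar v(\theta),\theta_r\rangle\le\Lambda_r$, the case $t=r$ gives
$$G-\Lambda_r\le2\beta_r+2\eta\alpha.\tag{5}$$

Now fix $t<r$ and $v\in V$. Let $h$ equal $\theta$ on $B=B_{t+1}(v)$ and $\theta_t$ elsewhere. The bound $Q_{t+1}(B)\le\kappa$ has three consequences:

* By (2), $|\langle v',h-\theta_t\rangle|\le4\alpha$ for every $v'\in V$.
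* Under $\theta_t$, the algorithm $\mathcal A$ touches $B$ with probability at most $\kappa$. So $\nu_h$ and $\nu_{\theta_t}$ are within $\kappa$.
* The vector $\bar v(\theta_t)$ has $\ell_1$ mass at most $\kappa\alpha$ on $B$.

Together these give $\langle\bar v(h),h-\theta_t\rangle\le10\kappa\alpha\le\eta\alpha$. Because $\nu_h\in\mathcal N$, we also have $\langle\bar v(h),\theta_t\rangle\le\Lambda_t$. The guarantee of $\mathcal A$ on $h$ therefore yields
$$\langle v,h\rangle\le\alpha+\Lambda_r+\eta\alpha.$$
Moreover, $\langle v,\theta-h\rangle=\langle v^{(t+1)},\theta-\theta_t\rangle$. Averaging over $v\sim\nu_\theta$ and using (4), we get
$$G-\Lambda_r\le\alpha+2(\beta_t-\beta_{t+1})+3\eta\alpha.\tag{6}$$

Add (5) to the $r-1$ inequalities (6). The sum telescopes, and $\beta_1\le\alpha_1$ by (3). Hence $G-\Lambda_r\le(1+1/r+19\eta)\alpha$. Since $G$ is within $\alpha$ of the optimum, the theorem follows. □

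## 5. LOWER BOUNDS

We describe corpora by points with rational masses. Each point stands for a block of items whose size is proportional to its mass, and it is sampled by requesting a uniform item from the block. Blocks can be arbitrarily large. The adaptive algorithms below work on all labelings, while the hard labelings are fixed. Constants may depend on the parameters that a theorem fixes.

### 5.1 The Square

**THEOREM 4 (THE SQUARE IS NECESSARY).** *Fix $\tau$, $\gamma$, $\epsilon>0$, $\gamma'<\tau$, $\epsilon'<1$, $\zeta<1/2$ and $C\ge1$. For every $d$, there is a family that has a $(\gamma,\epsilon)$-selector and, for some $\alpha>0$, an $\alpha$-learner, both with budget $O(d)$. On this family, each of the following needs $\Omega(d^2)$ labels:*

1. *a one-batch $(\gamma',\epsilon')$-selector;*
2. *a one-batch $C\alpha$-learner;*
3. *any algorithm that estimates all precisions within $\zeta$ with probability $0.9$.*

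*Proof.* Take $d$ regions, each with $d$ rows of $p$ equal points, where $p$ is a large constant. A classifier chooses one region and one point from each of its rows. All classifiers have equal size, so regret is proportional to the shortfall from the largest precision.

Fix $\eta\in(0,1)$ and put $\lambda=\eta^2/8$. Constantly many labels estimate the points of a row with expected maximum error at most $\lambda$. Treat each region as an arm whose reward is the largest estimate in a random row. Its mean is within $\lambda$ of the best precision in that region.

Among $d$ arms with rewards in $[0,1]$, median elimination [6] finds one within $\lambda$ of the best, with probability $1-\eta/2$, using $O(d\lambda^{-2}\ln(2/\eta))$ pulls. The region found is within $3\lambda$ of the best. Choose the empirically best point in each of its rows, which loses at most $2\lambda$ in expectation. By Markov's inequality, the total shortfall is at most $\eta$ with probability at least $1-\eta$. This uses $O(d)$ labels.

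For the learner, take $\eta=1/(8C)$, so that the expected shortfall is at most $1/(4C)$. For the selector, take $\eta=\frac12\min\{\gamma,\epsilon\tau,0.1\}$. Estimate the chosen classifier's precision within $\eta/2$ with probability $0.95$, and return it if the estimate is at least $\tau-3\eta/2$. Otherwise return $\emptyset$.

For the first two lower bounds, let $\mu$ be the indicator of a uniform classifier. A batch of $n$ requests touches at most $n/d$ rows of its region in expectation. Its points in the other rows remain uniform. Counting $\emptyset$ as 0, the output has expected precision at most $n/d^2+1/p$. A selector needs $0.9(\tau-\gamma')$, and a learner needs $3/4$.

For the third bound, plant an independent classifier in every region. If all estimates are accurate, the top-rated classifier in each region has precision at least $1-2\zeta$. Even adaptive requests touch at most $n$ rows in total, so $0.9(1-2\zeta)\le n/d^2+1/p$. Taking $p$ large proves all three claims. □

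### 5.2 Address Trees

Fix a prime $p$. A *sheet* of dimension $D$ consists of equal points $(z_0,z)\in\mathbb F_p\times\mathbb F_p^D$. The *graph* of $\sigma\in\mathbb F_p^D$ is $H_\sigma=\{z_0=\langle\sigma,z\rangle\}$. The $p$ sets on which $z_1$ is constant are the *slices*. A graph shares a $1/p$ fraction of its mass with each other graph and with each slice. Let $\mathrm{dev}(\sigma)$ be the mean of $\mu$ on $H_\sigma$ minus its mean on the sheet.

The next lemma is the weight estimate behind the Goldreich–Levin and Kushilevitz–Mansour algorithms [7, 13].

**LEMMA 5 (BUCKET WEIGHTS).** *There are weights $W(\sigma)\ge0$, of total at most 1, with $\mathrm{dev}(\sigma)^2\le(p-1)W(\sigma)$ and equality when $p=2$. Given a linear map $\Phi$ and $M$ values $s$, the weights of the buckets $\{\sigma:\Phi\sigma=s\}$ can all be estimated to any fixed accuracy, with probability $1-\xi$, from $O(\ln(2M/\xi))$ labels.*

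*Proof.* Let $\omega=\exp(2\pi i/p)$. For $\ell\ne0$, let $\hat\mu(\ell,\sigma)$ be the mean of $\mu(z_0,z)\,\omega^{\ell(z_0-\langle\sigma,z\rangle)}$. These are Fourier coefficients at distinct characters, and $\mathrm{dev}(\sigma)=\sum_{\ell\ne0}\hat\mu(\ell,\sigma)$. Put $W(\sigma)=\sum_{\ell\ne0}|\hat\mu(\ell,\sigma)|^2$. Parseval's identity and the Cauchy–Schwarz inequality give the first claim.

For independent uniform $(z_0,z)$ and $(y_0,y)$, orthogonality of characters gives
$$\sum_{\Phi\sigma=s}W(\sigma)=\mathbb E\Big[\mu(z_0,z)\,\mu(z_0+y_0,z+\Phi^{\mathsf T}y)\,\big(p\,1\{y_0=\langle s,y\rangle\}-1\big)\Big].$$
So one pair of labels gives a bounded unbiased estimate for every $s$. Apply Hoeffding's inequality and a union bound. □

To *filter* disjoint buckets at level $\lambda$, estimate their weights within $\lambda/3$ and keep those with estimate at least $2\lambda/3$. When the estimates are accurate, this keeps every bucket of weight at least $\lambda$, and at most $3/\lambda$ buckets in all. We always truncate to this number, so that budgets are deterministic.

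Consider the tree of depth $r$ in which the children of a node $u$ are $(u,i)$ for $i\in\mathbb F_p^k$. A *table* $\sigma$ assigns an element of $\mathbb F_p^k$ to every node, including the leaves. It determines a path from the root $u_0$ by $u_t=(u_{t-1},\sigma(u_{t-1}))$. The corpus has the following disjoint parts:

* a sheet of dimension $k$ at every internal node, in which each graph has mass $a$;
* one *table sheet*, whose graphs are indexed by tables and have mass $w$;
* $p$ points at every leaf, called *petals*, each of mass $e$.

The *full classifier* $P_{\sigma,j}$ contains the graph of $\sigma$ in the table sheet, the graph of $\sigma(u_t)$ in the sheet of each $u_t$ with $t<r$, and petal $j$ of $u_r$.

**LEMMA 6 (SEARCHING).** *Fix $p$, $r$ and $\eta$. With $O(k)$ adaptive labels, one can find a rooted subtree $\mathcal T$ of $O(1)$ nodes such that the following holds with probability $1-\eta$. Whenever $u\in\mathcal T$ and $(u,i)\notin\mathcal T$, the graph of $i$ in the sheet of $u$ has $|\mathrm{dev}|\le\eta$. So does the graph of every table whose path visits $(u,i)$.*

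*Proof.* At each internal node $u$ already in $\mathcal T$, run two filters at level $\eta^2/p$. In the sheet of $u$, use the singleton buckets $\{i\}$. In the table sheet, use the sets of tables whose paths visit $(u,i)$. These are buckets for the map that reads the entries at $u$ and its ancestors. Add a child if either filter keeps it. There are $O(1)$ filters, each with $p^k$ buckets, so Lemma 5 applies. □

**LEMMA 7 (HIDING).** *Draw $\sigma$ and $j$ uniformly. Let the labeling agree with a known fixed labeling on $P_{\sigma,j}$ and vanish elsewhere. Let an $r$-batch algorithm with $n\le p^{k/2}$ labels output $(\sigma',j')$. For large $k$, the probability that $\sigma'=\sigma$ or $j'=j$ is at most $2/p$.*

*Proof.* Fix the algorithm's randomness, and give it extra information. A request at $(z_0,z)$ in the table sheet reveals $\langle\sigma,z\rangle$. After batch $t$, we also reveal $\sigma(u_{t-1})$. Let $U_t$ be the span of the linear forms in $\sigma$ revealed so far. Its dimension is at most $n+rk$.

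Call step $t$ *clean* if both of the following hold:

1. No nonzero form in $U_t$ involves only the entry at $u_t$.
2. No request so far lies in a sheet or petal attached to $u_t$ or its descendants.

Step 0 is clean. While all steps are clean, the revealed linear values determine every observed label, and they determine that the steps are clean. Given such a history, $\sigma$ is therefore uniform on the affine space defined by those values, and $j$ is independent and uniform. By condition 1, $\sigma(u_t)$ is uniform.

This history also determines batch $t+1$ and the space $U_{t+1}$. Nonzero forms with disjoint supports are linearly independent, so at most $n+rk$ children of $u_t$ would violate condition 1. At most $n$ would violate condition 2. Thus some step is unclean with probability at most $r(2n+rk)/p^k$.

After $r$ clean steps, $j$ and $\sigma(u_r)$ are still uniform. The probability in question is at most $1/p+(1+r(2n+rk))/p^k$. □

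### 5.3 The Thresholds

**THEOREM 5 (THE THRESHOLDS ARE SHARP).** *Under either set of fixed parameters below, a family with the stated property exists for every large $k$.*

*(a) Let $\epsilon>0$, $\epsilon'<1$ and $\gamma'<\min\{\tau,\ \rho+\min\{\gamma,\epsilon\tau\}\}$. The family has a $(\gamma,\epsilon)$-selector with budget $O(k)$, but every one-batch $(\gamma',\epsilon')$-selector needs $2^{\Omega(k)}$ labels.*

*(b) Let $r\ge1$ and $C<2+1/r$. For some $\alpha>0$, the family has an $\alpha$-learner with budget $O(k)$, but every $r$-batch $C\alpha$-learner needs $2^{\Omega(k)}$ labels.*

*Proof of (a).* Use a tree of depth 1. Choose positive rational masses with
$$e<\rho,\qquad w<\min\{\gamma,\epsilon\tau\},\qquad \gamma'<e+w<\tau,\qquad a=1-e-w.$$
Choose a rational $c\in(0,1)$ with $\tau-e-w\le ca<\tau-\gamma'$. Take $p$ large enough that $ca+1/p<\tau-\gamma'$ and $bp(a+w)\ge1$. The family consists of the full classifiers, which have mass 1, and the union $F$ of the two sheets.

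Choose $\eta\le1/20$ with $e(1-b)+3\eta<\gamma$ and $w+2\eta\le\min\{\gamma,\epsilon\tau\}$. Run Lemma 6. The candidates are $F$ and, for each petal at a leaf of $\mathcal T$, one full classifier containing that petal. Estimate all their precisions within $\eta$, with probability $0.95$. A candidate qualifies if its estimate is at least $b+\eta$. Return $F$ if it qualifies. Otherwise return the qualifier with the largest estimate, or $\emptyset$ if there is none.

Suppose that the search and the estimates succeed. The answer has precision at least $b$. If it is $F$, its reach is at least $bp(a+w)\ge1$, and no classifier has more.

Otherwise $\mathrm{prec}_\mu(F)<b+2\eta<\tau$. A full classifier whose leaf is outside $\mathcal T$ then has precision at most $(1-e)(b+3\eta)+e<\tau$. So if $R^*>0$, the optimum differs from some candidate only in the table sheet. That candidate's precision is at most $w$ lower, and it qualifies. The answer loses at most $w+2\eta\le\epsilon\tau$ in precision relative to the optimum, so it is valid.

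For the lower bound, plant a random $P_{\sigma,j}$ as in Lemma 7. Label a fixed $c$ fraction of each of its root-sheet blocks positive, and all its other items positive. It is good, so $\emptyset$ is invalid. The set $F$ has precision at most $1/p$. A full classifier with $\sigma'\ne\sigma$ and $j'\ne j$ has precision at most $ca+w/p$. Both bounds are below $\tau-\gamma'$, so Lemma 7 applies.

*Proof of (b).* Use depth $r$, with
$$w=\frac12,\qquad a=\frac1{2r},\qquad e=\frac{r+1}{2r}.$$
Add disjoint blocks $Z_t$ of mass $(t-1)a$, for $t=1,\dots,r$. Note that
$$(r-t)a+e+(t-1)a=1.\tag{7}$$
Besides the full classifiers, the family contains all *fallbacks*. A fallback at a node $u$ of depth $t-1$ consists of the graphs that point from the root to $u$, a slice of the sheet of $u$, a slice of the table sheet, and $Z_t$.

We measure the value of a classifier by the mass-weighted sum of $\theta$ over it. This rescales all regrets by a common factor. Every classifier has mass at most 2, so regret is at most 4.

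Run Lemma 6. The candidates are all fallbacks at nodes of $\mathcal T$, and one full classifier for each petal at a leaf of $\mathcal T$. If the search succeeds, no classifier $P$ exceeds the best candidate by more than $1+2\eta$:

* If $P$ is full and its path stays in $\mathcal T$, it differs from a candidate only in the table sheet. The gap is at most $2w=1$.
* If $P$ is full and first leaves $\mathcal T$ at depth $t$, compare it with the fallback at the preceding node that uses the best two slices. The best slice is at least as good as the average of its sheet, so these two sheets contribute at most $2\eta$. The other differences have mass 1 by (7).
* If $P$ is a fallback at depth $s-1$ whose path first leaves $\mathcal T$ at depth $t$, make the same comparison. The other differences now have mass $(s-t)a+(s-1)a+(t-1)a\le1$.

Estimate all candidate values within $\eta$, with probability $1-\eta$, and return the best. The expected regret is at most $1+12\eta$.

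For the lower bound, let $\mu$ be the indicator of a random $P_{\sigma,j}$. Regret is then the mass of the symmetric difference with $P_{\sigma,j}$. For a full classifier with $\sigma'\ne\sigma$ and $j'\ne j$, it is at least $2w(1-1/p)+2e$. For any fallback, (7) makes it at least $(2w+2a)(1-1/p)+1$. Both quantities are at least $2+1/r-2/p$.

By Lemma 7, an $r$-batch algorithm with at most $p^{k/2}$ labels has expected regret at least $(1-2/p)(2+1/r-2/p)$. This exceeds $C(1+12\eta)$ for large $p$ and small $\eta$. □

When $\epsilon\ge\gamma/\tau$ and $\gamma^*<\tau$, part (a) meets Theorem 1 exactly. The experiments of [3] use $\tau=0.9$ and $\gamma=\epsilon=0.1$, for which the critical slack lies between $0.59$ and $0.6$. At such high precision targets, adaptivity can save exponentially many labels even against a much more tolerant batch algorithm.

### 5.4 The Square with More Batches

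**THEOREM 6 (THE EXPONENT DOES NOT IMPROVE).** *Fix $r\ge1$ and $C\ge1$. For arbitrarily large $S$, there are a family and an $\alpha>0$ such that an $\alpha$-learner has budget $S$, but every $r$-batch $C\alpha$-learner needs $\Omega(S^2/\log^4S)$ labels.*

*Proof.* Put $p=2$ and $L=2^k$. A *chain* $\sigma$ assigns an element of $\mathbb F_2^k$ to each pair in $\{0,\dots,r\}\times\mathbb F_2^k$, so it has $D=(r+1)Lk$ bits. Its path is $u_0=(0,0)$ and $u_t=(t,\sigma(u_{t-1}))$. It *accepts* if the first bit of $\sigma(u_r)$ is 1.

Take $L$ equal sheets of dimension $D$. A classifier is the graph of an accepting chain in one sheet, or the complement of such a graph in that sheet. Regret is again proportional to the shortfall in precision. The best precision in a sheet is its mean plus the largest $\sqrt{W(\sigma)}$ over accepting chains.

*The adaptive learner.* Fix a small $\eta$. In each sheet, refine buckets successively by $\sigma(u_0),\dots,\sigma(u_r)$, filtering at level $\eta^2$. Split the surviving accepting buckets by $2k$ random linear forms.

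The sum of $W(\sigma)W(\sigma')$ over distinct chains sharing a final bucket has expectation at most $L^{-2}$. It is therefore at most $\eta^4$, except with probability $O(L^{-2})$. In that case, a bucket of weight $B$ whose heaviest chain has weight $W_0$ satisfies $B^2\le BW_0+\eta^4$. Hence $W_0\le B\le W_0+\eta^2$.

Estimating these bucket weights and the sheet's mean gives its best precision within $O(\eta)$. This takes $O(k)$ labels per sheet, with failure probability $O(L^{-2})$.

In the best-looking sheet, start again and refine by one coordinate at a time, filtering at level $\eta^2$. With $O(D\log D)$ labels, this lists $O(1)$ chains, including all those with $|\mathrm{dev}|\ge\eta$. Take the accepting ones and one arbitrary accepting chain. Estimate the precisions of their graphs and complements, and return the best. For large $k$, the expected shortfall is $O(\eta)$, which we make smaller than $1/(4C)$. The budget is $S=\Theta(Lk^2)$.

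*The lower bound.* Label each sheet by the graph of an independent uniform rejecting chain, except for one uniformly chosen sheet, which receives a uniform accepting chain. The planted accepting graph has precision 1, and every other classifier has precision at most $1/2$.

Consider an $r$-batch algorithm with $n\le L^2/(64r)$ labels. Abort it before it makes more than $L/(8r)$ requests in the special sheet. In that sheet, reveal linear forms and path entries as in Lemma 7, continuing to reveal entries after an abort. Define clean steps by condition 1 alone.

If the special chain were uniform, the argument of Lemma 7 would make all $r$ steps clean except with probability $1/8+r^2k/L$. Given a complete clean history, $\sigma(u_r)$ would be uniform. Each such history therefore has the same probability whether the special chain is uniform, accepting or rejecting.

When every chain rejects, the labels are independent of which sheet is special. So the abort probability is at most $1/8$ by Markov's inequality. In the planted case, the history is consequently clean and unaborted with probability at least $3/4-o(1)$. Given such a history, the algorithm guesses the chain with probability at most $2/L$. Its expected shortfall exceeds $1/4$ for large $k$. □

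## 6. RELATED WORK

The problem, the reach objective and the use of shared labels come from Bennett *et al.* [3]. Jain and Jamieson [10] bound the cost of the related false-discovery problem using gaps and local VC dimensions. Katz-Samuels *et al.* [11] analyze agnostic classification with experimental design and logarithmically many batches. Price and Zhou [15] give an adaptive algorithm within a factor $O(\log m)$ of the optimal label count, at a constant-factor loss in error. Those results can exploit easy labelings, which ours do not. Ours compare a fixed number of batches with every adaptive algorithm, have no dependence on $m$, and identify the exact loss in error.

The closest work in aim is that of Maiti, Xu and Jamieson [14], who compare adaptive and fixed designs for linear bandits with Gaussian noise. We do not claim that a polynomial advantage for adaptivity is new in itself. Our thresholds arise from the boundedness of labels, which allows part of each classifier to go unobserved. Goldreich and Trevisan [8] prove a quadratic bound on the value of adaptivity for testing graph properties, using a symmetry that our families lack.

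Several of our ingredients are established. Counting the leaves of a query algorithm appears in Kulkarni *et al.* [12], and our random list resembles the probabilistic representations of Beimel *et al.* [2]. Turning a two-point lower bound into an estimator follows the spirit of Donoho and Liu [5]. Truncated importance sampling is studied by Ionides [9]. Theorem 4 uses the principle, familiar from active testing [1], that assessing a class can be cheaper than learning it. Hiding an addressing problem in a code follows the adaptivity hierarchy of Canonne and Gur [4]. To our knowledge, the reduction from selection to evaluation and the thresholds $\gamma^*$ and $2+1/r$ are new.

## 7. CONCLUSION

For worst-case budgets and independent label draws, adaptivity in classifier selection saves at most a square in labels once the error tolerance exceeds a critical value. Below that value it can save an exponential amount. We located this value for expected classification error with any fixed number of batches. We also located it for one-batch selection under a precision constraint, when $\epsilon\ge\gamma/\tau$ and $\gamma^*<\tau$.

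We have not determined the critical precision slack for smaller $\epsilon$ or for several batches. Our algorithms can also take exponential time, and it remains open which families admit efficient versions.
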